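# LEARNING TO ALIGN MUSIC FROM ROUNDED ONSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study large margin score alignment when every onset in the training set is rounded to an even frame. We keep the norm and square-root margin assumptions of Shalev-Shwartz, Keshet and Singer. A piece has $k$ notes, and the cost of a note is its displacement capped at $L$, where $1\le L\le 4k$. The margin is assumed for this cost, while at test time an error of one frame is free. With $m$ exactly annotated pieces and a target of norm $B$, risk $B^2/m$ is known to be attainable. We show that with rounded annotations the minimax risk is $\min\{L,\sqrt{kL}\,B^2/m\}$, up to a factor of $k^{o(1)}\log(2m)$. This holds for features of unrestricted dimension that decompose along the piece, for a limit on the recording length between $4k$ and $\mathrm{poly}(k)$ frames, and for $B^2$ above a threshold of order $k^{1+o(1)}$. The lower bound applies to every learner and uses only frame-level features. The upper bound uses a decoder with a separate weight vector for each time scale, trained by exhaustive search. Under the learning with errors assumption, no polynomial time learner can guarantee even risk $L/20$.

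## 1. INTRODUCTION

Annotated onset times are seldom exact. They are produced by people, by instruments with their own clocks, or by earlier alignment systems. In a recent speech benchmark, for instance, annotators differed by more than 10 ms in about two thirds of the pairwise comparisons of word boundaries [17]. Alignment systems are therefore evaluated with a tolerance.

Shalev-Shwartz, Keshet and Singer [16] use such a tolerance in their discriminative method for aligning a score with a recording. They assume that some weight vector prefers the true alignment to every other alignment by the square root of its cost. They then bound the number of training iterations and the risk in terms of the norm of this vector, with no explicit dependence on the number of notes or features. Their learner, however, receives the exact onsets. Since the cost ignores small errors, one may hope to extend the guarantees to training sets that are accurate only to within the tolerance.

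In this paper we determine how far such an extension can go. We consider a very mild inaccuracy, in which each onset is rounded to an even frame. Let $k$ be the number of notes and $L$ the largest cost of a note, with $1\le L\le4k$. Exact onsets allow a risk of $B^2/m$. We prove that rounding multiplies this rate by $\sqrt{kL}$, up to a factor of $k^{o(1)}\log(2m)$, until it reaches the trivial value $L$. When the risk is the fraction of misplaced notes, the price is thus about $\sqrt k$. When it is the average displacement, as in the experiments of [16], the price is about $k$ on recordings of $4k$ frames. We also show that, under a standard cryptographic assumption, rounding rules out efficient learning.

The lower bound on the risk requires $B^2\ge k^{1+o(1)}$. This is a mild restriction, since for frame-level features the margin assumption ordinarily forces $B^2\ge k$. Both negative results use synthetic recordings and many features. They limit dimension-free guarantees of the kind proved in [16], and do not concern the ten features used in its experiments.

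**Related work** Adams and Marlin [1] give a method for learning from temporally imprecise labels. Fotakis et al. [7] learn from coarse labels when the coarsening preserves information, which a fixed rounding does not. A rounded annotation can be viewed as a bag of up to $2^k$ alignments. Bounds that are logarithmic in the bag size [15] or in the number of outputs (see [6]) therefore carry a factor of $k$, which our upper bound reduces to $\sqrt{kL}$. Factor graph bounds [4, 12] scale with the number of local terms times their largest norm, which can far exceed the norm of their sum. The lower bounds of [2, 6] concern exact labels. In particular, the dependence on the number of outputs in [6] is suffered by some empirical risk minimizers and avoided by the Perceptron.

The idea that locally decodable codes give families of smooth functions that need many samples is due to Briët, Dvir and Gopi [3], and our lower bound builds on it. We also use synchronization strings [8], sample compression [11], sparse approximation of linear predictors [18], and Lepski's method [10]. The computational result follows the approach of Klivans and Sherstov [9].

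## 2. PROBLEM SETTING

We follow the notation of [16]. A piece $\mathbf z$ consists of a sequence $\bar{\mathbf x}$ of at most $T$ acoustic frames and a score of $k\ge4$ notes with pitches $p_i\in\{0,\ldots,127\}$. An alignment is a strictly increasing sequence $\bar y=(y_1,\ldots,y_k)$ of frame indices. A known feature function maps a piece and an alignment to $\boldsymbol\phi(\mathbf z,\bar y)\in\mathbb R^n$.

The features are *frame-level* if, like the nine acoustic features of [16], they have the form

$$\boldsymbol\phi(\mathbf z,\bar y)=\sum_{i=1}^k\hat{\boldsymbol\phi}(\mathbf x_{y_i},p_i). \tag{1}$$

More generally, they have *width* $W$ if each piece has a known layered graph, called its trellis, with the following properties. It consists of a source, $k$ layers of at most $W$ vertices each, and a sink, with simple edges between consecutive layers. Its source-sink paths are in bijection with the alignments. Each edge carries a vector, and $\boldsymbol\phi$ is the sum of these vectors along the path. Frame-level features have width $T$. Adding the tempo feature of [16] gives width $T^2$, since a vertex can record the current onset and the latest interval used to measure tempo.

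Fix $1\le L\le4k$. We use two costs,

$$\gamma(\bar y,\bar y')=\frac1k\sum_{i}\min\{L,|y_i-y_i'|\},\qquad
\gamma_1(\bar y,\bar y')=\frac1k\sum_{i}\min\{L,\max\{0,|y_i-y_i'|-1\}\}.$$

For $L=1$, the cost $\gamma_1$ is the fraction of notes missed by more than one frame. For $L=T=4k$ the cap is inactive, and we obtain the two costs of [16], the second with tolerance one.

A distribution $\mathcal D$ over examples $(\mathbf z,\bar y)$ is *$B$-separable* if there is a vector $\mathbf w^\star$ with $\|\mathbf w^\star\|\le B$ such that, almost surely, every alignment $\bar y'$ satisfies

$$\|\boldsymbol\phi(\mathbf z,\bar y')\|\le\tfrac12, \tag{2}$$

$$\mathbf w^\star\cdot\boldsymbol\phi(\mathbf z,\bar y)\ \ge\ \mathbf w^\star\cdot\boldsymbol\phi(\mathbf z,\bar y')+\sqrt{\gamma(\bar y,\bar y')}. \tag{3}$$

These are the assumptions of Thm. 1 in [16]. The risk of a function $f$ is $\mathrm{risk}(f)=\mathbb E_{\mathcal D}[\gamma_1(\bar y,f(\mathbf z))]$.

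With exact onsets, one pass over $m$ examples with the update of [16] has total cost at most $B^2$ (see [5]). Indeed, an update of cost $\gamma$ projects the weight vector onto a halfspace that contains $\mathbf w^\star$ and lies at distance at least $\sqrt\gamma$. The squared distance to $\mathbf w^\star$ thus drops by at least $\gamma$. Consequently, a uniformly chosen iterate has expected risk at most $B^2/m$.

Our learner instead receives $m$ independent pairs $(\mathbf z,\mathrm{rd}(\bar y))$, where $\mathrm{rd}(\bar y)_i=2\lceil y_i/2\rceil$. It knows $B$ and $L$, may be randomized, and may return any function with values in $\mathbb Z^k$. Note that $\gamma_1(\bar y,\mathrm{rd}(\bar y))=0$, so the evaluation regards every annotation as perfect.

For frame-level features, $B$ is ordinarily at least $\sqrt k$. Suppose that each true onset is followed by an unused frame. Delaying one note by a frame loses at least $1/\sqrt k$ in score, by Eq. (3). Delaying all the notes thus loses at least $\sqrt k$, while Eq. (2) bounds the loss by $B$.

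We present the learning algorithm and its risk bound in Sec. 3. Sec. 4 constructs the pieces behind both negative results. The lower bound on the risk is proved in Sec. 5 and the computational bound in Sec. 6. Open questions appear in Sec. 7.

## 3. LEARNING ALGORITHM

A compression argument must name the updates that produce a weight vector. With rounded labels, naming the alignment used in an update takes about $k$ bits. We avoid this expense by decoding in stages, so that each stage compares only polynomially many paths.

Let $H=\lceil\log_2(k+1)\rceil$. Extend each trellis by a path of zero vectors after the sink, so that its layers are numbered $0,\ldots,2^H$. The *blocks* of level $\ell$ are the intervals $[j2^\ell,(j+1)2^\ell]$ of layers. Each level $\ell\ge1$ has at most $k$ blocks.

Given vectors $\mathbf w_1,\ldots,\mathbf w_H$, we select a path $P_\ell(a,b)$ for each pair of connected vertices $a,b$ at the two ends of a block of level $\ell$. At level 0 it is the edge from $a$ to $b$. At level $\ell\ge1$, the *candidates* are the concatenations of $P_{\ell-1}(a,c)$ and $P_{\ell-1}(c,b)$, where $c$ ranges over the middle layer. We select the candidate whose feature vector has the largest inner product with $\mathbf w_\ell$, breaking ties in a fixed order. The path selected at level $H$ is the predicted alignment. When all the vectors are equal, this procedure returns an ordinary highest-scoring alignment.

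We next explain how the vectors are represented. Fix a step size $\alpha>0$. An *entry* is either blank or a tuple of indices naming a training piece, a block, two end vertices and two middle vertices. There are at most $U=mkW^4+1$ possible entries. At level $\ell$, an entry stands for the difference between the feature vectors of the two candidates it names, scaled to unit length. It stands for zero if it is blank, if a candidate does not exist, or if the difference vanishes.

A *description* lists $\lfloor B^2/\alpha^2\rfloor$ entries for each level. It defines $\mathbf w_\ell$ as $\alpha$ times the sum of the vectors listed at level $\ell$. This is well defined, since the candidates of level $\ell$ depend only on $\mathbf w_1,\ldots,\mathbf w_{\ell-1}$.

Finally, let $\tilde\gamma(\bar y,\bar y')=\gamma(\mathrm{rd}(\bar y),\mathrm{rd}(\bar y'))$. This cost can be computed from rounded labels. It obeys the triangle inequality, its nonzero values lie in $[1/k,L]$, and $\gamma_1\le\tilde\gamma\le2\gamma$. The algorithm appears in Fig. 1.

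> **Input:** $m$ pieces with rounded alignments; parameters $B,L$
>
> **Initialize:** $\epsilon_j=2^j/(4k)$; $J$ is the least index with $\epsilon_J\ge L$
>
> **For** $j=0,\ldots,J$:
>
> - Set $\alpha_j=(\epsilon_j/(2k))^{1/4}/H$.
> - Find a description with step size $\alpha_j$ whose function $f_j$ satisfies $\tilde\gamma(\bar y,f_j(\mathbf z))\le\epsilon_j$ on every training example.
>
> **Output:** The function $f$ that maps $\mathbf z$ to $f_j(\mathbf z)$, for the least $j$ such that $\tilde\gamma(f_j(\mathbf z),f_l(\mathbf z))\le2\epsilon_l$ for all $j<l\le J$

**Figure 1.** Learning from rounded onsets.

Our first theorem bounds the risk of the output.

**Theorem 1.** *Let $B\ge1$ and $1\le L\le4k$. Suppose that the features have width $W$ and that $\mathcal D$ is $B$-separable. Then all the searches in Fig. 1 succeed almost surely, and*

$$\mathbb E[\mathrm{risk}(f)]=O\!\left(\frac{\sqrt{kL}\,B^2}{m}\,\log^3k\,\log(mkW)\right).$$

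The main step is to show that accurate descriptions exist.

**Lemma 1.** *Suppose that the training examples satisfy Eqs. (2) and (3) with $\|\mathbf w^\star\|\le B$. For every $\alpha>0$, some description with step size $\alpha$ has cost $\gamma\le kH^4\alpha^4$ on every training example.*

*Proof.* We construct the vectors in order. At level $\ell$, start from $\mathbf w_\ell=\mathbf 0$. While some entry stands for a unit vector $\mathbf e$ with $(\mathbf w^\star-\mathbf w_\ell)\cdot\mathbf e>\alpha$, add $\alpha\mathbf e$ to $\mathbf w_\ell$. Each step decreases $\|\mathbf w^\star-\mathbf w_\ell\|^2$ by more than $\alpha^2$, so there are at most $\lfloor B^2/\alpha^2\rfloor$ steps. Pad the list with blanks. On termination,

$$(\mathbf w^\star-\mathbf w_\ell)\cdot\mathbf a\le\alpha\|\mathbf a\| \tag{4}$$

whenever $\mathbf a$ is the feature difference of two level-$\ell$ candidates with the same ends in a training piece.

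Fix a training example $(\mathbf z,\bar y)$. Let $\bar y^\ell$ be the concatenation of the paths $P_\ell(a,b)$ over all blocks of level $\ell$, where $a$ and $b$ are the vertices of the true path at the ends of the block. Thus $\bar y^0=\bar y$, and $\bar y^H$ is the prediction. Define

$$\Delta_\ell=\mathbf w^\star\cdot\big(\boldsymbol\phi(\mathbf z,\bar y)-\boldsymbol\phi(\mathbf z,\bar y^\ell)\big).$$

Fix $\ell\ge1$ and index its blocks by $j$. Let $\delta_j$ and $\delta'_j$ be the contributions of block $j$ to $\Delta_\ell$ and $\Delta_{\ell-1}$. Replacing the true path within a single block gives a valid alignment, so Eq. (3) implies $\delta_j,\delta_j'\ge0$. Let $E$ be the set of blocks on which the paths $\bar y^\ell$ and $\bar y$ differ. Distinct alignments have cost at least $1/k$, so $\delta_j\ge1/\sqrt k$ for $j\in E$. Hence

$$|E|\le\sqrt k\,\Delta_\ell. \tag{5}$$

Let $\mathbf a_j$ be the feature vector of $\bar y^{\ell-1}$ on block $j$ minus that of $\bar y^\ell$. Both segments are candidates and the second was selected, so $\mathbf w_\ell\cdot\mathbf a_j\le0$. By Eq. (4),

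$$\delta_j=\delta_j'+\mathbf w^\star\cdot\mathbf a_j\le\delta'_j+\alpha\|\mathbf a_j\|.$$

For any choice of signs, $\sum_j\pm\mathbf a_j$ is the feature difference of two alignments, each of which follows $\bar y^{\ell-1}$ on some blocks and $\bar y^\ell$ on the others. Its norm is at most 1 by Eq. (2). Averaging its squared norm over the signs gives $\sum_j\|\mathbf a_j\|^2\le1$. We now sum over $E$ and use the Cauchy-Schwarz inequality and Eq. (5):

$$\Delta_\ell=\sum_{j\in E}\delta_j\le\Delta_{\ell-1}+\alpha\sqrt{|E|}\le\Delta_{\ell-1}+\alpha k^{1/4}\sqrt{\Delta_\ell}.$$

It follows that $\sqrt{\Delta_\ell}\le\sqrt{\Delta_{\ell-1}}+\alpha k^{1/4}$. Since $\Delta_0=0$, Eq. (3) gives $\gamma(\bar y,\bar y^H)\le\Delta_H^2\le kH^4\alpha^4$. ∎

*Proof of Thm. 1.* We have $kH^4\alpha_j^4=\epsilon_j/2$ and $\tilde\gamma\le2\gamma$, so the searches succeed by Lemma 1.

Call a function *$j$-accurate* on an example if its cost $\tilde\gamma$ there is at most $\epsilon_j$. Let $\eta_j$ be the probability that $f_j$ is not $j$-accurate on a new example. The number of entries in a description with step size $\alpha_j$ is

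$$s_j\le H^3B^2\sqrt{2k/\epsilon_j}.$$

A fixed description defines a function that depends on at most $s_j$ training pieces and is independent of the other examples. If $s_j\le m/2$, a union bound over descriptions gives $\Pr[\eta_j>x]\le U^{s_j}e^{-xm/2}$. Integrating the smaller of this bound and 1 yields

$$\mathbb E[\eta_j]\le\frac{2(s_j\ln U+1)}m. \tag{6}$$

If $s_j>m/2$, the right-hand side exceeds 1 and Eq. (6) still holds.

Consider a new example. Let $i$ be the least index such that $f_l$ is $l$-accurate for all $l\ge i$. We have $i\le J$ because $\epsilon_J\ge L$. By the triangle inequality, $i$ passes the test in the output rule. The selected index is therefore at most $i$, and the prediction has cost $\tilde\gamma\le3\epsilon_i$. If $i=0$, this cost is below $1/k$ and hence zero. Otherwise it is at most $6\epsilon_{i-1}$, and $f_{i-1}$ is not $(i-1)$-accurate. Thus $\mathrm{risk}(f)\le6\sum_j\epsilon_j\eta_j$.

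Substituting Eq. (6) and summing the geometric series up to $\epsilon_J<2L$ gives

$$\mathbb E[\mathrm{risk}(f)]=O\big((H^3B^2\sqrt{kL}\,\ln U+L)/m\big).$$

The last term is absorbed because $L\le2\sqrt{kL}$ and $B\ge1$. ∎

## 4. FEATURES

In this section we build pieces whose rounded alignment reveals only one bit. The recording contains two takes of the score. Within a take, each note chooses between two adjacent frames. These choices determine which take is preferred, and rounding erases them.

We let a frame $\mathbf x$ be a list of 128 vectors in $\mathbb R^n$, and let $\hat{\boldsymbol\phi}(\mathbf x,p)$ be the vector with index $p$. The features are then given by Eq. (1). The recording has $4k$ frames. For $h\in\{0,1\}$ and $1\le i\le k$, *slot* $(h,i)$ consists of frames $2hk+2i-1$ and $2hk+2i$. The slots $(h,1),\ldots,(h,k)$ form *take* $h$.

We first need a melody that cannot be matched well with a displaced copy of itself. A *slip* of a word $(p_i)_{i\in I}$ is a strictly increasing partial map $\pi$ from $I$ to $I$ such that $\pi(i)\ne i$ and $p_{\pi(i)}=p_i$ throughout its domain. A word is *bad* if it has a slip defined on at least half of its positions. The next lemma is a form of the self-matching property of synchronization strings [8]. We prove it by Rosenfeld's counting method [14] to verify that the MIDI alphabet is large enough.

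**Lemma 2.** *Over an alphabet of 100 letters, there are words of every length with no bad nonempty contiguous subword.*

*Proof.* A bad word of length $\ell$ has $\ell\ge2$ and has a slip on exactly $h=\lceil\ell/2\rceil$ positions. A slip is determined by its domain and range, so there are at most $\binom\ell h^2\le4^{\ell-1}$ choices. Its orbits are monotone, so the $h$ edges $\{i,\pi(i)\}$ form a forest. At most $100^{\ell-h}\le10^\ell$ words therefore admit a given slip, and at most $40^\ell/4$ words of length $\ell$ are bad.

Let $c_s$ count the words of length $s$ with the required property, where $c_0=1$. We show by induction that $c_{s+1}\ge80c_s$. If appending a letter destroys the property, the result is a valid word of length $s+1-\ell$ followed by a bad word of length $\ell$, for some $\ell\ge2$. Hence

$$c_{s+1}\ge100c_s-\sum_{\ell\ge2}\frac{40^\ell}4\,80^{1-\ell}c_s=90c_s.\qquad∎$$

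In particular, adjacent letters of such a word differ.

Let $r,t$ be positive integers and let $\rho\ge1$. A *query* is a list $u_1,\ldots,u_t$ of affine functions on $\mathbb R^{n-1}$. Their constant terms must lie in $[0,2r]$, and their linear parts must have disjoint supports and norms at most $\rho$. A vector $\mathbf v$ *answers* the query with $\sigma\in\{0,1\}$ if, for every $c$,

$$u_c(\mathbf v)\in[0,2r]\cap\big(2\mathbb Z+\sigma+[\tfrac18,\tfrac38]\big).$$

**Lemma 3.** *Fix $k,L,r,t,\rho$ with $rt\le\sqrt{kL}/4$, and let $C_0=2^{16}$. One can assign to every query a piece that satisfies Eq. (2), and to every $\mathbf v$ a weight vector $\mathbf w(\mathbf v)$ with*

$$\|\mathbf w(\mathbf v)\|^2\le C_0Lr^2\left(\frac{k^2}{t^2}+\frac{\rho^2\|\mathbf v\|^2}{t}\right), \tag{7}$$

*so that the following holds. If $\mathbf v$ answers the query with $\sigma$, then Eq. (3) holds with $\mathbf w^\star=\mathbf w(\mathbf v)$ for an alignment $\bar y$ that places each note $i$ in slot $(\sigma,i)$.*

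*Proof.* Call notes $2,\ldots,k-1$ and their slots *inner*. Choose the inner pitches in $\{0,\ldots,99\}$ by Lemma 2, and set $p_1=100$ and $p_k=101$. We give each pair of a frame and a pitch a *reward*, which is an affine function of $\mathbf v$. Let $C=17rk$. All rewards are zero except the following.

- Pitch $p_1$ earns $C$ at the first frame of slot $(0,1)$ and $2C$ at the first frame of slot $(1,1)$.
- Pitch $p_k$ earns $2C$ at the first frame of slot $(0,k)$ and $C$ at the first frame of slot $(1,k)$.
- In an inner slot $(h,i)$, pitch $p_i$ earns $g_{h,i}$ at the first frame and $-g_{h,i}$ at the second.

To define $g$, allot $r$ inner notes to each function $u$ of the query. This is possible because $rt\le k/2\le k-2$. If $i$ is the $j$th note allotted to $u$, set

$$g_{0,i}=8(u-2j+1),\qquad g_{1,i}=\begin{cases}8(u-2j)&j<r,\\ 8r-4&j=r.\end{cases}$$

For the remaining inner notes, set $g_{0,i}=g_{1,i}=1$.

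*Normalization.* The total reward of any alignment is an affine function of $\mathbf v$. Its constant term has absolute value at most $4C+16rk=84rk=:\beta$. Each function $u$ appears in at most $2r$ slots, with opposite signs on the two frames of a slot, and no frame is used twice. Since the supports are disjoint, the linear part of the total reward has norm at most $\kappa:=\lceil16r\rho\sqrt t\rceil\le17r\rho\sqrt t$.

Represent a reward $b+\mathbf c\cdot\mathbf v$ by the feature vector $\frac13(b/\beta,\ \mathbf c/\kappa)$. Every alignment then has feature norm at most $\sqrt2/3<1/2$. Put

$$\mu=t/\sqrt L,\qquad\mathbf w(\mathbf v)=\frac3\mu(\beta,\ \kappa\mathbf v).$$

Eq. (7) follows from $9\cdot84^2<C_0$. The score of an alignment under $\mathbf w(\mathbf v)$ is its total reward divided by $\mu$.

*The preferred take.* Suppose that $\mathbf v$ answers with $\sigma$, and evaluate all rewards at $\mathbf v$. Then $1\le|g_{h,i}|\le16r$. For $u\in[0,2r]$, the distance from $u$ to the nearest even integer is

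$$Z(u)=r+\sum_{j=1}^{2r-1}(-1)^j|u-j|.$$

Indeed, the right-hand side vanishes at 0, starts with slope 1, and changes slope by $2(-1)^j$ at $j$.

Let $V_h=\sum_{i=2}^{k-1}|g_{h,i}|$. The notes allotted to $u$ contribute $8Z(u)-4$ to $V_1-V_0$. This is at most $-1$ if $\sigma=0$ and at least 1 if $\sigma=1$. Hence $V_\sigma\ge V_{1-\sigma}+t$.

Let $\bar y$ place each note $i$ at the frame of slot $(\sigma,i)$ where it earns a positive reward. Its total reward is $3C+V_\sigma$. We must show that every $\bar y'$ loses at least $\mu\sqrt{\gamma(\bar y,\bar y')}$ in comparison. Since $\gamma\le L$, a loss of $t$ always suffices.

*Alignments not confined to a take.* Say that $\bar y'$ is *confined* to take $h$ if notes 1 and $k$ both occupy their rewarded frames in that take. If $\bar y'$ is confined to neither take, these two notes earn at most $2C$ together, because note 1 cannot lie in take 1 while note $k$ lies in take 0. The total reward is then at most $2C+16rk=3C-rk$, and the loss is at least $t$.

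*Alignments confined to the other take.* Let $\bar y'$ be confined to take $h$. Call an inner note $i$ *matched* if it lies in an inner slot $(h,j)$ with $p_j=p_i$. Unmatched inner notes earn zero. Two matched notes cannot share a slot, since they would be adjacent notes of equal pitch. The map from matched notes to slots is therefore strictly increasing, and the total reward is at most $3C+V_h$. For $h\ne\sigma$ the loss is at least $t$.

*Alignments confined to the preferred take.* Now let $h=\sigma$. Let $n_0$ count the unmatched inner notes, $n_1$ those matched to a slot other than their own, and $n_2$ those in their own slot at the wrong frame. The alignments differ on $D=n_0+n_1+n_2$ notes. Exactly $n_0$ inner slots contain no matched note, so the loss is at least $n_0+2n_2$.

Consider a maximal interval $I$ of inner notes that are not in their own slots. By monotonicity, its matched notes are mapped to slots with indices in $I$. They define a slip, so by Lemma 2 they number fewer than $|I|/2$. Summing over the intervals gives $n_1\le n_0$. The loss is therefore at least $D/2$.

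It remains to bound the cost. Suppose that $y_i\ne y'_i$, and let $a<i<b$ be the nearest notes on which the alignments agree. Then $b-a\le D+1$, so $y_b-y_a\le2D+3$. Both $y_i$ and $y_i'$ lie strictly between $y_a$ and $y_b$, and hence $|y_i-y_i'|\le2D+1\le3D$. Thus $\gamma(\bar y,\bar y')\le3D^2/k$. Since $\mu\le\sqrt k/4$, we obtain $\mu\sqrt\gamma\le\sqrt3D/4\le D/2$, as required. ∎

The rounded version of $\bar y$ is $(2\sigma k+2i)_{i\le k}$, which depends only on $\sigma$. On the other hand, an accurate prediction must identify $\sigma$. Given any $\bar y'\in\mathbb Z^k$, say that note $i$ *votes* for 0 if $y_i'<k+2i$, and for 1 otherwise. A note that votes against $\sigma$ is displaced by at least $k$ frames. Since $\min\{L,k-1\}\ge L/8$,

$$\gamma_1(\bar y,\bar y')\ge\frac L8\cdot(\text{fraction of notes that vote against }\sigma). \tag{8}$$

## 5. LOWER BOUND ON THE RISK

We now show that the factor $\sqrt{kL}$ in Thm. 1 is necessary, up to $k^{o(1)}$.

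**Theorem 2.** *There is a function $\lambda=\lambda(k)=2^{O(\sqrt{\log k\log\log k})}$ with the following property. Let $k$ be sufficiently large, $1\le L\le4k$, $B^2\ge\lambda k$ and $m\ge1$. For every learner that receives $m$ rounded examples, there is a $B$-separable distribution, with $4k$ frames and frame-level features of dimension polynomial in $k$ and $B$, on which*

$$\mathbb E[\mathrm{risk}(f)]\ \ge\ \frac1{64}\min\left\{L,\ \frac{\sqrt{kL}\,B^2}{\lambda m}\right\}.$$

*This holds even if the learner knows the distribution of the pieces.*

We need many queries that short vectors can answer in all possible ways. They come from a standard property of Reed-Muller codes.

**Lemma 4.** *Let $q\ge2$ be a power of two, $d\ge1$ and $K=\binom{q-1+d}{d}$. There are nonzero directions $\xi_1,\ldots,\xi_K\in\mathbb F_q^{d+1}$ such that, for every $\sigma\in\{0,1\}^K$, some function $v:\mathbb F_q^{d+1}\to\{0,1\}$ sums to $\sigma_j$ modulo 2 on every line with direction $\xi_j$, for all $j$.*

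*Proof.* There are $K$ monomials of degree $q-1$ in $d+1$ variables. Their individual degrees are below $q$, so they are linearly independent as functions. Hence there are $K$ points $\xi_j$ at which the values of a homogeneous polynomial $P$ of degree $q-1$ can be prescribed freely. None of them is zero, since $P(0)=0$. Prescribe $P(\xi_j)=\sigma_j$.

The coefficient of $\zeta^{q-1}$ in $P(x+\zeta\xi_j)$ is $P(\xi_j)$. The sum $\sum_{\zeta\in\mathbb F_q}\zeta^e$ equals 0 for $0\le e<q-1$ and 1 for $e=q-1$. Therefore $\sum_\zeta P(x+\zeta\xi_j)=\sigma_j$ for every $x$. Let $v$ be the composition of $P$ with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends 1 to 1. ∎

*Proof of Thm. 2.* With logarithms to base 2, set

$$q=2^{\lceil\sqrt{\log k\log\log k}\rceil},\qquad\lambda=32C_0q^7.$$

Let $d$ be the largest integer with $q^{d+1}\le\sqrt{kL}/4$. For large $k$ we have $1\le d\le\sqrt{\log k/\log\log k}$, and hence $d!\le d^d\le q$. Put $r=q$, $t=q^d$ and $\rho=\sqrt q$. Then Lemma 3 applies, and

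$$t>\frac{\sqrt{kL}}{4q^2},\qquad K\ge\frac{q^d}{d!}\ge\frac{\sqrt{kL}}{4q^3}.$$

Let $G=\lfloor B^2/(2C_0q^4L)\rfloor$. The assumptions on $B$ and $L$ give $G\ge1$, so $G\ge B^2/(4C_0q^4L)$.

Index the coordinates of $\mathbf v$ by $G$ disjoint copies of $\mathbb F_q^{d+1}$. For each copy and each direction $\xi_j$, form a query with one function for each of the $t$ parallel lines in that direction:

$$u(\mathbf v)=\tfrac14+\sum_{x\in\text{line}}v_x.$$

The number of queries is

$$N=GK\ge\frac{2\sqrt{kL}\,B^2}{\lambda L}, \tag{9}$$

and $N\ge2$. By Lemma 4, every sequence of $N$ answers is given by some binary vector $\mathbf v$, for which $\|\mathbf v\|^2\le Gtq$. By Eq. (7),

$$\|\mathbf w(\mathbf v)\|^2\le C_0(16q^6k+q^4LG)\le B^2.$$

Thus, for every sequence of answers, every distribution over the $N$ examples given by Lemma 3 is $B$-separable.

Give each of the first $N-1$ pieces probability $\theta=\min\{1/N,1/(2m)\}$, and give the remaining probability to the last piece. Choose the $N$ answers independently and uniformly. The pieces and their probabilities do not depend on the answers, and a rounded example reveals only its own answer.

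Each of the first $N-1$ pieces is absent from the sample with probability at least $1-m\theta\ge1/2$. In that event, its answer is a fair bit independent of the learner's output. By Eq. (8), the expected cost on that piece is then at least $L/16$. The expected risk, averaged over the answers, is therefore at least

$$(N-1)\,\theta\cdot\frac12\cdot\frac L{16}\ \ge\ \frac L{64}\min\left\{1,\frac N{2m}\right\}.$$

Some sequence of answers attains at least this average, and Eq. (9) completes the proof. ∎

To interpret the theorem, fix a target risk $\epsilon<L/64$. With exact onsets, $\lceil B^2/\epsilon\rceil$ examples suffice. With rounded onsets, under the conditions of Thm. 2, at least $\sqrt{kL}\,B^2/(64\lambda\epsilon)$ examples are needed, however many unlabeled recordings are available. For $4k\le T\le\mathrm{poly}(k)$, $T\le W\le\mathrm{poly}(k)$ and $B^2\ge\lambda k$, Thms. 1 and 2 and the trivial bound $L$ determine the minimax risk up to a factor of $k^{o(1)}\log(2m)$. Since $\gamma_1\le\gamma$, the lower bound also holds when either cost is used for both the margin and the risk, as in [16].

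## 6. HARDNESS OF EFFICIENT LEARNING

The algorithm of [16] runs in polynomial time, whereas Fig. 1 searches exhaustively. We now give evidence that some inefficiency is unavoidable.

We use the *learning with errors* (LWE) assumption in the following form. There are a polynomially bounded, efficiently computable modulus $q=q(d)\ge40$ and a distribution $\chi$ on integers of absolute value at most $q/20$, for which the following task is hard. For a uniform secret $\mathbf s\in\mathbb Z_q^d$, no probabilistic polynomial time algorithm can distinguish, with non-negligible advantage, between uniform pairs and pairs $(\mathbf a,\ \mathbf a\cdot\mathbf s+e\bmod q)$, where $\mathbf a$ is uniform and $e\sim\chi$. Regev [13] derived this from the quantum hardness of worst-case lattice problems. His noise is Gaussian, and truncating it changes the distribution negligibly.

**Theorem 3.** *Assume LWE. Fix $\delta>0$ and an efficiently computable integer $L=L(k)\in[1,4k]$. Consider learners from rounded examples whose sample size, training time and prediction time are polynomial in $k$. No such learner has expected risk at most $L/20$, for all large $k$, on all $B$-separable distributions with $B^2=k^{1+\delta}$, $4k$ frames and at most $k$ frame-level features.*

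*Proof.* Let $r=dq+2$ and $k=r^c$, where $c$ is a fixed integer with $c\ge\max\{3,5/\delta\}$. Put $t=\lfloor\sqrt{kL}/(4r)\rfloor$ and $\rho=2\sqrt d$. For large $d$ we have $t\ge\sqrt{kL}/(8r)$. Represent residues by $0,\ldots,q-1$.

Given a pair $(\mathbf a,b)$, draw a fair bit $\sigma$ and let $b'=b+\sigma\lfloor q/2\rfloor\bmod q$. Write $\mathbf v=(\mathbf v_1,\ldots,\mathbf v_t)$ with $\mathbf v_j\in\mathbb R^d$, and form the query

$$u_j(\mathbf v)=\frac2q(b'-\mathbf a\cdot\mathbf v_j)+2dq+\frac14,\qquad j=1,\ldots,t.$$

The piece of Lemma 3 has $1+td\le k$ rational features and can be built in polynomial time. Annotate it with $(2\sigma k+2i)_{i\le k}$.

Suppose that the pairs come from LWE, and let $\mathbf v=(\mathbf s,\ldots,\mathbf s)$. Then $u_j(\mathbf v)\in[0,2r]$. Moreover, $u_j(\mathbf v)$ is within $1/10+1/q\le1/8$ of $2\mathbb Z+\sigma+1/4$. Hence $\mathbf v$ answers with $\sigma$, and the annotation is the correct rounded alignment. Since $\|\mathbf v\|^2\le tdq^2$, Eq. (7) gives

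$$\|\mathbf w(\mathbf v)\|^2\le C_0(64r^4k+4r^4L)\le k^{1+\delta}$$

for large $d$. For each secret, the examples are therefore independent draws from a distribution covered by the theorem.

Run the supposed learner on such examples, enforcing its time bound. Apply its output to one more piece, and guess the bit of that piece by the vote of a random note. If the run fails, guess 0. By Eq. (8), the guess is correct with probability at least $3/5$.

If the pairs are uniform, the last piece is independent of its bit, and the guess is correct with probability exactly $1/2$. Comparing the guess with the bit distinguishes the two cases with advantage $1/10$, contrary to the assumption. ∎

## 7. FUTURE WORK

Several questions remain. First, the gap of $k^{o(1)}$ between Thms. 1 and 2 comes mainly from the code in Lemma 4, and we do not know whether it can be made polylogarithmic. Second, Thm. 1 uses about $\log k$ weight vectors and needs a margin against displacements of a single frame. We do not know whether one weight vector suffices, and we have not determined the rate when the margin is assumed only for $\gamma_1$. Finally, the lower bounds exploit a fixed rounding grid. It would be useful to know which random annotation errors preserve the rate $B^2/m$.
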